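# A SHORT PROOF OF CONVERGENCE FOR DYNAMIC STOCHASTIC APPROXIMATION PROCESSES

Claude

*Autonomous unpublished manuscript*

A direct proof is given of Uosaki's convergence theorem for stochastic approximation of a root with a nonlinear deterministic trend. The hypotheses are his, with the separation of the regression functions from the target level understood uniformly in time; without uniformity the theorem is false. One pathwise bound and Doob's maximal inequality give $E\sup_{n\ge m}(x_n-\theta_n)^2\to0$, which contains convergence both in the mean square and with probability one. Dvoretzky's theorem is not used.

*Key words and phrases.* Stochastic approximation, moving root, maximal inequality, convergence in the mean square, convergence with probability one.

**1. Introduction.** Dupač [3] adapted the Robbins–Monro procedure [7] to a root that moves linearly, and Uosaki [9] allowed a nonlinear trend. Uosaki's main theorem asserts that the estimation error tends to zero in the mean square and with probability one. His proof constructs two auxiliary null sequences and then leaves the convergence itself to Dvoretzky's theorem [4].

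Dvoretzky's theorem was proved again by Wolfowitz [11], and its probability one part by Derman and Sacks [1] and by Robbins and Siegmund [8]. Vajjha *et al.* [10] chose the Derman–Sacks proof for formal verification as the shortest of these, and Jiang and Xiao [5] have recently extended it. That proof is the closest to ours, and we borrow two of its ideas: multiplying the noise by a predictable sign, and iterating a recursive inequality containing a maximum. Derman and Sacks use Chebyshev's inequality and the Borel–Cantelli lemma to make the noise small from some *random* time on. They then apply the martingale convergence theorem and a lemma on real sequences. Convergence in the mean square is left to a separate argument.

Here the noise is kept inside the maximum. The recursive inequality then holds from a *nonrandom* time on, and its solution can be estimated in $L^2$. This gives both kinds of convergence at once, without auxiliary null sequences, the Borel–Cantelli lemma or any martingale convergence theorem. Apart from dominated convergence, the only result quoted is Doob's inequality ([2], Chapter VII): if $\{S_n\}$ is a square integrable martingale and $\|X\|=(EX^2)^{1/2}$, then

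$$\big\|\sup\nolimits_n|S_n|\big\|\le 2\sup\nolimits_n\|S_n\|. \tag{1}$$

Section 2 contains the theorem and its proof. Section 3 adds a short estimate for a contracting trend with random fluctuations.

**2. Convergence to the moving root.** For each $n$, let $M_n$ be a nondecreasing real function on the line, and let $\theta_n$ be the only solution of $M_n(x)=\alpha$. The roots obey

$$\theta_{n+1}=g_n(\theta_n)+v_n,$$

where the functions $g_n$ are known and the numbers $v_n$ are unknown and nonrandom. Given positive constants $a_n$ and an initial estimate $x_1$, the procedure is

$$x_n^*=g_n(x_n),\qquad x_{n+1}=x_n^*+a_n(\alpha-y_n^*),\qquad y_n^*=M_{n+1}(x_n^*)+w_{n+1}. \tag{2}$$

Here $w_{n+1}$ is the error of observation. Write $\mathcal F_n$ for the $\sigma$-field generated by $x_1,\dots,x_n$. By (2), $w_{n+1}$ is $\mathcal F_{n+1}$-measurable.

**THEOREM 1.** *Assume the following.*

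C1 *There are positive constants $K_1,K_2$ with $|M_n(x)-\alpha|\le K_1|x-\theta_n|+K_2$ for all $n$ and $x$.*

C2 *For every $\varepsilon>0$, $\ \liminf_{n\to\infty}\ \inf_{|x-\theta_n|>\varepsilon}|M_n(x)-\alpha|>0$.*

C3 *There are positive constants $\gamma_n$ with $\sum(\gamma_n-1)^+<\infty$ and $|g_n(x)-g_n(y)|\le\gamma_n|x-y|$ for all $n,x,y$.*

C4 *$E(w_{n+1}\mid\mathcal F_n)=0$ and $E(w_{n+1}^2\mid\mathcal F_n)\le\sigma^2<\infty$ for all $n$.*

C5 *$\sum a_n=\infty$ and $\sum a_n^2<\infty$.*

C6 *$v_n=o(a_n)$.*

C7 *$E(x_1-\theta_1)^2<\infty$.*

*Then*

$$\lim_{m\to\infty}E\sup_{n\ge m}(x_n-\theta_n)^2=0. \tag{3}$$

*In particular, $x_n-\theta_n\to0$ in the mean square and with probability one.*

These are the conditions of Theorem 1 of [9]; the form of C2 is discussed in Remark 1.

**PROOF.** We may replace $\gamma_n$ by $\max(\gamma_n,1)$. By C3, the products $\Gamma_n=\prod_{k\ge n}\gamma_k$ are then finite and decrease to $1$. Put

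$$e_n=x_n-\theta_n,\qquad z_n=x_n^*-\theta_{n+1},\qquad \mu_n=M_{n+1}(x_n^*)-\alpha .$$

By (2), C3 and C1,

$$e_{n+1}=z_n-a_n\mu_n-a_nw_{n+1},\qquad |z_n|\le\gamma_n|e_n|+|v_n|,\qquad|\mu_n|\le K_1|z_n|+K_2. \tag{4}$$

With C4 and C7, this shows inductively that every $\|e_n\|$ is finite. Let $s_n=1$ if $z_n\ge0$, and $s_n=-1$ otherwise. Since $M_{n+1}$ is nondecreasing, $s_n\mu_n=|\mu_n|$. Multiplying the equation in (4) by $s_n$ gives

$$|e_{n+1}|=|t_n+\xi_n|,\qquad\text{where}\quad t_n=|z_n|-a_n|\mu_n|,\quad \xi_n=-a_ns_nw_{n+1}. \tag{5}$$

Fix $\varepsilon>0$. By C2, C5 and C6 there are nonrandom $\delta>0$ and $N$ such that $\sigma^2\sum_{k\ge N}a_k^2\le\varepsilon^2$ and, for all $n\ge N$,

$$|z_n|>\varepsilon\ \Rightarrow\ |\mu_n|\ge2\delta,\qquad |v_n|\le\delta a_n,\qquad a_nK_1\le1,\qquad a_nK_2\le\varepsilon,\qquad\Gamma_n\le2 .$$

Let $n\ge N$. By (4), $t_n\ge-a_nK_2\ge-\varepsilon$. If $t_n>\varepsilon$, then $|z_n|>\varepsilon$, and so $t_n\le|z_n|-2\delta a_n\le\gamma_n|e_n|-\delta a_n$. Thus

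$$-\varepsilon\le t_n\le\max\{\varepsilon,\ \gamma_n|e_n|-\delta a_n\}. \tag{6}$$

Using the upper bound in $t_n+\xi_n$ and the lower bound in $-t_n-\xi_n$, we obtain from (5)

$$|e_{n+1}|\le\max\{\varepsilon+|\xi_n|,\ \gamma_n|e_n|-\delta a_n+\xi_n\}. \tag{7}$$

Now define, for $n\ge N$,

$$S_n=\sum_{k=N}^{n-1}\Gamma_{k+1}\xi_k,\qquad S=\sup_{n\ge N}|S_n|,\qquad u_n=\Gamma_n|e_n|-S_n .$$

As $s_k$ is $\mathcal F_k$-measurable, C4 makes $\{S_n\}$ a martingale with $ES_n^2\le4\sigma^2\sum_{k\ge N}a_k^2\le4\varepsilon^2$. Hence $\|S\|\le4\varepsilon$ by (1).

Multiply (7) by $\Gamma_{n+1}\in[1,2]$ and subtract $S_{n+1}$. Since $\Gamma_{n+1}\gamma_n=\Gamma_n$ and $\Gamma_{n+1}\xi_n=S_{n+1}-S_n$, the result is

$$u_{n+1}\le\max\{2\varepsilon+3S,\ u_n-\delta a_n\}. \tag{8}$$

Starting from $u_N\le2|e_N|$, induction gives $u_n\le\max\{2\varepsilon+3S,\ 2|e_N|-\delta\sum_{k=N}^{n-1}a_k\}$. Because $|e_n|\le u_n+S$, it follows that for every $m\ge N$

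$$\sup_{n\ge m}|e_n|\le2\varepsilon+4S+\Big(2|e_N|-\delta\sum_{k=N}^{m-1}a_k\Big)^+ . \tag{9}$$

The last term is at most $2|e_N|$ and tends to zero as $m\to\infty$, by C5. It therefore tends to zero in $L^2$, and

$$\limsup_{m\to\infty}\big\|\sup\nolimits_{n\ge m}|e_n|\big\|\le18\varepsilon .$$

Since $\varepsilon$ is arbitrary, (3) follows. Both $|e_m|$ and $\limsup_n|e_n|$ are at most $\sup_{n\ge m}|e_n|$, so $Ee_m^2\to0$ and $\limsup_n|e_n|=0$ with probability one. ∎

**REMARK 1.** In [9], condition C2 asks that for each $0<\varepsilon<1$ there be positive $c$ and $K_3$ with

$$(M_n(x)-\alpha)\operatorname{sgn}(x-\theta_n)\ge c\,|x-\theta_n|^{K_3}\qquad\text{for}\quad|x-\theta_n|>\varepsilon .$$

(It is printed there as the positivity of an infimum, and as though $\alpha=0$.) With $c$ and $K_3$ independent of $n$, this implies our C2, the infimum being at least $c\varepsilon^{K_3}$.

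The printed wording does not make this uniformity explicit, but the theorem fails without it. Take $\alpha=\theta_n=v_n=w_n=0$, $g_n(x)=x$, $M_n(x)=2^{-n}x$, $a_n=1/n$ and $x_1=1$. Then $x_n=\prod_{k<n}(1-2^{-k-1}/k)$ has a positive limit.

The proof in [9] also relies on our C2. It uses the fact that, for every positive null sequence $\rho_n$ with $v_n=o(a_n\rho_n)$ and $\sum a_n\rho_n=\infty$, there are $\eta_n\to0$ with $\inf_{|x-\theta_n|>\eta_n}|M_n(x)-\alpha|>\rho_n$. If our C2 failed for some $\varepsilon$, its infima would tend to zero along a subsequence. Enlarging $\rho_n$ to dominate them along that subsequence would force $\eta_n>\varepsilon$ infinitely often. So no generality has been lost.

**REMARK 2.** The argument from (6) onward also proves Dvoretzky's theorem, with the stronger conclusion (3). Let $e_{n+1}=T_n+U_n$ be adapted to a filtration $\{\mathcal F_n\}$, with $T_n$ measurable with respect to $\mathcal F_n$. Assume that $Ee_1^2<\infty$, $E(U_n\mid\mathcal F_n)=0$, $\sum EU_n^2<\infty$ and

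$$|T_n|\le\max\{b_n,\ (1+\beta_n)|e_n|-c_n\},$$

where the nonnegative constants satisfy $b_n\to0$, $\sum\beta_n<\infty$ and $\sum c_n=\infty$. Take $t_n=|T_n|$, $\gamma_n=1+\beta_n$ and $\xi_n=s_nU_n$, where $s_n=\pm1$ is the sign of $T_n$. Then $|e_{n+1}|=|t_n+\xi_n|$, and (6) holds for large $n$ with $c_n$ in place of $\delta a_n$. The rest is unchanged, except that $\sum_{k\ge N}EU_k^2$ replaces $\sigma^2\sum_{k\ge N}a_k^2$.

**3. A bound on the error under a random trend.** Suppose now that the $v_n$, and with them the $\theta_n$ and $M_n$, are random. When the maps $g_n$ contract, identity (5) bounds the mean square error at once.

**THEOREM 2.** *Assume that* C1 *holds with probability one, that* C7 *holds, and that $a_n\to0$ and $\|w_{n+1}\|\le\sigma$. Let $g_n$ have Lipschitz constant $\gamma_n$, where $\gamma_n\le1-K_5$ for all large $n$ and $0<K_5<1$. If $\sup_n\|v_n\|<\infty$, then*

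$$\limsup_{n\to\infty}\|x_n-\theta_n\|\le K_5^{-1}\limsup_{n\to\infty}\|v_n\|. \tag{10}$$

**PROOF.** Relations (4) and (5) still hold, with the original $\gamma_n$, and every $\|e_n\|$ is finite. For large $n$ we have $a_nK_1\le1$, so that $-a_nK_2\le t_n\le|z_n|$. Minkowski's inequality then gives

$$\|e_{n+1}\|\le(1-K_5)\|e_n\|+\|v_n\|+a_n(K_2+\sigma).$$

Iterating and summing the geometric series proves (10). ∎

**REMARK 3.** Theorem 2 of [9] also bounds the asymptotic mean square error, with a different constant. If the quantity $v_n^*$ in its condition B6 is read as a bound on the absolute value of the conditional mean of $v_n$, then (10) applies and gives $\limsup Ee_n^2\le4+\sigma_v^2/K_5^2$, where $\sigma_v^2$ bounds the conditional variance. Condition B2 of [9] and the orthogonality of $v_n$ and $w_{n+1}$ are not needed.

**4. Concluding remarks.** Inequality (8) is a recursion of the kind familiar from Lindley's treatment of waiting times [6]. Its solution (9) divides the error into a tolerance, the maximum of one martingale, and an initial error that the drift uses up. The step from (4) to (5) depends on the order of the real line, and the multidimensional problem is not treated here.
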